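\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\odds}{odds}
\DeclareMathOperator{\logit}{logit}

\begin{document}
\title{The exact odds needed to reverse\\ an adjusted risk difference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Knaeble and Chan proved that Simpson's paradox with a dichotomous covariate forces an inequality between two crude odds ratios and the observed correlation. The inequality is not sufficient for the paradox, and the average effect can change sign when it fails. This article gives necessary and sufficient conditions for that change of sign. They use only the observed table and the same two odds ratios, and they allow arbitrary interaction. For a dichotomous covariate the condition covers every table and contains the theorem of Knaeble and Chan. For an arbitrary covariate we obtain a closed form whenever the odds of exposure, or of non-exposure, are at most the reciprocal of the product of the two odds ratios. In the Zika virus example the critical odds ratio for exposure is $1.99$, where the earlier condition gives $5.22$.
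\end{abstract}

\section{Introduction}
An exposure can be positively associated with an outcome in a population and negatively associated with it in every stratum of that population. This is known as Simpson's paradox. We write $X$ for a dichotomous exposure, $Y$ for a dichotomous outcome, and $W$ for an unmeasured covariate that defines the strata. The observed association between $X$ and $Y$ is taken to be positive.

Since \citet{Cornfield59}, sensitivity analysis has asked how strongly $W$ must be related to $X$ and $Y$ in order to overturn such an association. \citet{KC18} answered with crude odds ratios, which can often be taken from other studies. Let $\tau(t)=(\sqrt t-1)/(\sqrt t+1)$ be Yule's coefficient of colligation. Their theorem says that the paradox, with $W$ dichotomous, implies the Odds Ratio Condition
\begin{equation}\label{orc}
\tau(OR_{WX})\,\tau(OR_{WY})>r(X,Y).
\end{equation}
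The quantity of causal interest is usually the adjusted risk difference, which equals the average causal effect when $W$ suffices to control confounding. It can be negative although some strata are not reversed. Knaeble and Chan observed that (\ref{orc}) is not necessary for this weaker kind of reversal, and they studied the exceptions by simulation.

Other conditions that apply to the average effect use different information. The bounds of \citet{Ding16}, whose sharpness is examined by \citet{Sjolander20}, require the association between $W$ and $Y$ within each exposure group. Bounds in the model of \citet{Rosenbaum02}, such as those of \citet{Yadlowsky22}, use $OR_{WX}$ but not $OR_{WY}$. The closest work is by \citet{Porotsky26}, who finds the exact range of the adjusted risk ratio from crude risk ratios when $W$ is dichotomous and its prevalence is known.

Here we determine exactly when two crude odds ratios permit the adjusted risk difference to be negative. Our main theorem assumes nothing about the prevalence of $W$ or its number of levels. Section 2 defines the conditions and Section 3 describes the results. Section 4 returns to the Zika virus example, and Section 5 discusses limitations. The proofs are in the appendix.

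\section{Methods}
The observed table has cells $p_{xy}=P(X=x,Y=y)>0$ and margins $p=P(X=1)$ and $q=P(Y=1)$, with $\Cov(X,Y)=p_{11}-pq>0$. Define
\begin{gather*}
e=P(X=1|W),\qquad m=P(Y=1|W),\qquad u=1-e,\qquad n=1-m,\qquad v=eu,\\
d=P(Y=1|X=1,W)-P(Y=1|X=0,W).
\end{gather*}
The margins of a stratum confine its risk difference to the interval $-L\le d\le U$, where
\begin{equation}\label{UL}
U=\min\{m/e,\;n/u\},\qquad L=\min\{m/u,\;n/e\}.
\end{equation}
These are the Fr\'echet bounds, written on the risk difference scale.

An Adjusted Risk Difference Reversal occurs when $E[d]<0$. Strong Simpson's Paradox occurs when $d<0$ in every stratum. For $0\le h\le1$ we say that an $h$-Reversal occurs when $E[d]<0$ and $d<h$ in every stratum. When all cells are positive, $h=0$ gives Strong Simpson's Paradox and $h=1$ gives an Adjusted Risk Difference Reversal.

Write $\odds(t)=t/(1-t)$. An arbitrary covariate has \emph{strength at most $(A,B)$} if $0<e,m<1$ and, for all $w,w'$ outside a null set,
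\[
\odds(e(w))\le A\odds(e(w')),\qquad \odds(m(w))\le B\odds(m(w')).
\]
Each inequality involves only two of the three variables.

Suppose now that $W$ is dichotomous with $OR_{WX}=A$ and $OR_{WY}=B$. Its prevalence $\pi=P(W=1)$ determines the margins $e_i=e_i(\pi)$ and $m_i=m_i(\pi)$ of both strata through
\begin{equation}\label{margins}
\begin{aligned}
\pi e_1+(1-\pi)e_0&=p,&\qquad \odds(e_1)&=A\odds(e_0),\\
\pi m_1+(1-\pi)m_0&=q,&\qquad \odds(m_1)&=B\odds(m_0).
\end{aligned}
\end{equation}
These equations have unique solutions for $0\le\pi\le1$. For $A\neq1$ the formula of \citet{Plackett65} gives
\[
\pi e_1=\frac{T-\sqrt{T^2-4A(A-1)\pi p}}{2(A-1)},\qquad T=1+(A-1)(\pi+p),
\]
and $\pi m_1$ is obtained in the same way from $B$ and $q$. A subscript $i$ on $u,n,v,U$ or $L$ denotes its value at $(e_i,m_i)$.

Put $w_1=\pi$ and $w_0=1-\pi$. Name the strata $i$ and $j$ so that $v_i\ge v_j$, and let
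\[
S_h(\pi)=\pi(1-\pi)(e_1-e_0)(m_1-m_0)+(v_i-v_j)\min\{w_ih,\;w_iU_i,\;w_jL_j\}.
\]
The Dichotomous Condition is
\begin{equation}\label{dich}
\Cov(X,Y)<\sup_{0<\pi<1}S_h(\pi).
\end{equation}

Our second condition needs no search over $\pi$. Let
\begin{align*}
\pi^{(1)}&=p_{11}+\frac{(1-p)p_{11}}{p_{11}+Ap_{10}},&
\pi^{(2)}&=p_{11}+\frac{(1-q)p_{11}}{p_{11}+Bp_{01}},\\
\pi^{(3)}&=p_{00}+\frac{pAp_{00}}{Ap_{00}+p_{01}},&
\pi^{(4)}&=p_{00}+\frac{qBp_{00}}{Bp_{00}+p_{10}},
\end{align*}
and let $\pi^*=\min\{\max(\pi^{(1)},\pi^{(2)}),\max(\pi^{(3)},\pi^{(4)})\}$. The Exact Odds Ratio Condition is
\begin{equation}\label{exact}
\pi U_1<(1-\pi)L_0\qquad\text{at }\pi=\pi^*.
\end{equation}

\section{Results}
The first result settles the setting of Knaeble and Chan. For every observed table and every $h$, a dichotomous covariate with odds ratios $A$ and $B$ can produce an $h$-Reversal if and only if the Dichotomous Condition holds (Proposition \ref{p1}). The first term of $S_h$ is the covariance that confounding alone can create. The second is the extra covariance that interaction can create while the average effect stays at zero.

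At $h=0$ the second term vanishes, and the condition becomes
\begin{equation}\label{yule}
\tau(A)\tau(B)>\tau(OR_{XY}).
\end{equation}
This implies (\ref{orc}), so the earlier theorem is recovered (Proposition \ref{p2}). The threshold in (\ref{yule}) is classical. It is the largest odds ratio attainable under conditional independence \citep{Yanagawa84,Lee11}, and it expresses the submultiplicativity of the contraction coefficient of \citet{Birkhoff57}; see \citet{Kritchevski25}. Our contribution concerns the reversals that (\ref{yule}) does not control.

The main result, Theorem \ref{main}, allows $W$ to be categorical, continuous, or a vector. Suppose that $A,B>1$ and
\begin{equation}\label{regime}
\odds(p)\le 1/(AB).
\end{equation}
Then \emph{some covariate of strength at most $(A,B)$ produces an Adjusted Risk Difference Reversal if and only if the Exact Odds Ratio Condition holds.} The prevalence of the outcome is unrestricted. Exchanging the labels of both $X$ and $Y$ preserves $d$, the covariance, and the strength of $W$, so the case $\odds(p)\ge AB$ is covered as well.

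One explicit covariate therefore decides the question for all covariates. It has two strata, and its prevalence $\pi^*$ is the one at which $d_1=U_1$ and $d_0=-L_0$ reproduce the observed table. Condition (\ref{exact}) says that its adjusted risk difference is negative.

\section{Application}
\citet{KC18} illustrate their condition with Zika virus infection ($X$), birth defects ($Y$), and folic acid deficiency ($W$). We use their table as printed and treat it as a population. Its counts, in the order $11,10,01,00$, are $91$, $1784$, $501$ and $16533$. Thus $r(X,Y)=0.0328$ and $OR_{XY}=1.68$, and (\ref{regime}) holds whenever $AB\le9.08$.

With their value $B=1.4$, the Odds Ratio Condition holds only for $A$ above about $5.22$. They judged from simulations that a reversal is otherwise unlikely. Here $\pi^*=\pi^{(2)}=0.1161$, and (\ref{exact}) reduces to $91/e_1<501/(1-e_0)$. Equality holds at $e_0=0.0905$ and $e_1=0.1652$, which gives $A=1.989$. Below this threshold no covariate of any kind reverses the adjusted risk difference, and above it a dichotomous covariate can.

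Table \ref{T1} shows such a covariate. The left side of (\ref{orc}) is $0.015$ for this covariate, less than half of $r(X,Y)$. Table \ref{T2} gives thresholds for other values of $B$. The Odds Ratio Condition can fall on either side of the exact threshold for the adjusted risk difference.

\begin{table}[ht]
\centering
\caption{A stratification with $OR_{WX}=2.12$, $OR_{WY}=1.396$ and $E[d]=-0.00096$.}
\label{T1}
\begin{tabular}{lcccc}
\hline
&\multicolumn{2}{c}{$W=1$}&\multicolumn{2}{c}{$W=0$}\\
&$X=1$&$X=0$&$X=1$&$X=0$\\
\hline
$Y=1$&90&1&1&500\\
$Y=0$&290&1819&1494&14714\\
\hline
\end{tabular}
\end{table}

\begin{table}[ht]
\centering
\caption{The value that $A$ must exceed in the Zika example. A dash means that no value suffices.}
\label{T2}
\begin{tabular}{lccccc}
\hline
$B$&1.1&1.4&2&3&4\\
\hline
Odds Ratio Condition (\ref{orc})&--&5.22&2.17&1.64&1.48\\
Strong Simpson's Paradox (\ref{yule})&--&--&51.1&8.23&5.15\\
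Adjusted Risk Difference Reversal (\ref{exact})&2.05&1.99&1.92&1.87&1.85\\
\hline
\end{tabular}
\end{table}

\section{Discussion}
Table \ref{T2} shows that a small crude $OR_{WY}$ protects well against Strong Simpson's Paradox and only slightly against a change in the sign of the average effect. When few people are exposed, $W$ can be strongly related to the outcome among them without much effect on the crude odds ratio. An analyst who regards such interaction as implausible for a dichotomous $W$ can use (\ref{dich}) with a small $h$.

Some restriction such as (\ref{regime}) is needed for two strata to be the worst case. Take $p=q=1/2$ and $m\equiv1/2$. For a dichotomous covariate let $x=|e_j-1/2|$ and $y=|e_i-1/2|$. Then $w_j=y/(x+y)$ and $L_j=1/(1+2x)$, so
\[
S_1\le \frac{y(x-y)}{1+2x}\le\frac1{32}.
\]
A reversal thus requires $r(X,Y)<1/8$, however large $A$ may be. Now use three strata. Give weight $1/(2+2x)$ to one with $e=1/2$ and $d=1$, and divide the rest equally between two with $e=1/2\pm x$ and $d=-1/(1+2x)$. Then $E[d]=0$ and $r(X,Y)=2x^2/(1+x)$. Taking $x$ near $1/2$ and lowering $d$ in the first stratum gives a reversal for every positive $r(X,Y)<1/3$. We have not found a closed form for arbitrary covariates when $1/(AB)<\odds(p)<AB$. The result for dichotomous covariates has no such restriction.

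\section*{Appendix: Proofs}
The conditional probabilities of the cells $11,10,01,00$ in a stratum are
\[
z=em+vd,\qquad en-vd,\qquad um-vd,\qquad \bar z=un+vd.
\]
They are nonnegative exactly when $-L\le d\le U$. Any distribution of $(e,m,d)$ within these limits defines a joint distribution of $(W,X,Y)$, for which
\begin{equation}\label{cov}
p=E[e],\quad q=E[m],\quad p_{11}=E[z],\quad \Cov(X,Y)=\Cov(e,m)+E[vd].
\end{equation}

\begin{proposition}\label{p1}
Let $A,B>0$ and $0\le h\le1$. The observed table extends to a positive $2\times2\times2$ table with $OR_{WX}=A$, $OR_{WY}=B$ and an $h$-Reversal if and only if the Dichotomous Condition holds.
\end{proposition}
\begin{proof}
As in \citet{Porotsky26}, we first fix the prevalence, which makes the problem linear. Put $y_k=w_kd_k$ for $k=0,1$. By (\ref{cov}),
\begin{equation}\label{two}
\Cov(X,Y)=\pi(1-\pi)(e_1-e_0)(m_1-m_0)+(v_i-v_j)y_i+v_j(y_0+y_1).
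\end{equation}
Positive tables with margins $p,q$, odds ratios $A,B$ and an $h$-Reversal correspond to the set $\Omega$ of triples $(\pi,y_0,y_1)$ with $0<\pi<1$ and
\[
y_0+y_1<0,\qquad -w_kL_k<y_k<w_k\min\{h,U_k\}\quad(k=0,1).
\]
On $\Omega$ we have $y_i<-y_j<w_jL_j$, so $y_i<D:=\min\{w_ih,w_iU_i,w_jL_j\}$. Hence (\ref{two}) is less than $S_h(\pi)$. This proves necessity.

For fixed $\pi$ the section of $\Omega$ is convex and contains the point $y_k=-w_kL_k/2$. These points form a continuous curve, so $\Omega$ is connected. Along the curve (\ref{two}) has a negative limit as $\pi\to0$. The closure of each section contains $(y_i,y_j)=(D,-D)$, where (\ref{two}) equals $S_h(\pi)$. Therefore (\ref{two}) takes every value in $(0,\sup S_h)$ on $\Omega$. A $2\times2$ table is determined by its margins and covariance, so sufficiency follows.
\end{proof}

\begin{proposition}\label{p2}
For $h=0$ the Dichotomous Condition is equivalent to (\ref{yule}), which implies the Odds Ratio Condition.
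\end{proposition}
\begin{proof}
Both conditions fail unless $(A-1)(B-1)>0$, so after relabeling $W$ we may take $A,B>1$. The number $S_0(\pi)$ is the covariance of the table obtained with $d_0=d_1=0$. The odds ratio of that table is
\[
\frac{(1+k)(1+kAB)}{(1+kA)(1+kB)}=1+\frac{(A-1)(B-1)}{1/k+A+B+kAB},\qquad k=\frac{\pi u_1n_1}{(1-\pi)u_0n_0}.
\]
As $\pi$ varies, $k$ takes every positive value. The maximum, at $k=(AB)^{-1/2}$, is $F=\{(\sqrt{AB}+1)/(\sqrt A+\sqrt B)\}^2$, and $\tau(F)=\tau(A)\tau(B)$. With fixed margins the odds ratio increases with the covariance, which gives the equivalence. Finally, the lemma of \citet{KC18} gives $r\le\tau(OR)$ for any positive $2\times2$ table with $OR>1$.
\end{proof}

From now on assume $A,B>1$ and (\ref{regime}). An \emph{$e$-window} is an interval $[e_0,e_1]$ containing $p$ with $\odds(e_1)=A\odds(e_0)$. An \emph{$m$-window} is defined in the same way from $q$ and $B$. Every $e$-window is $[e_0(\pi),e_1(\pi)]$ for one $\pi\in[0,1]$, which we call its index. Since $\odds(e_1)\le A\odds(p)\le1/B$, all windows satisfy
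\begin{equation}\label{basic}
e_1<\tfrac12,\qquad \max\{m_1/m_0,\;n_0/n_1\}\le B\le u_1/e_1.
\end{equation}
In particular $v$ increases with $e$ on an $e$-window.

Let $\Delta=e_1-e_0$ and $V=\pi v_1+(1-\pi)v_0$. Differentiating (\ref{margins}) in $\pi$ gives
\begin{equation}\label{der}
(\logit e_i)'=-\frac{\Delta}{V},\qquad (\logit m_i)'=-\kappa,\qquad
\kappa=\frac{m_1-m_0}{\pi m_1n_1+(1-\pi)m_0n_0}>0.
\end{equation}
Consequently $a=\pi e_1$ and $b=\pi m_1$ satisfy $e_0\le a'\le e_1$ and $m_0\le b'\le m_1$.

In (\ref{UL}), $U_1=m_1/e_1$ requires $m_1\le e_1<1/2$, while $L_0=n_0/e_0$ requires $m_0\ge u_0>1/2$. These cannot both hold. At each $\pi$, therefore, $U_1$ and $L_0$ are given by one of three pairs of formulas for $(U,L)$:
\[
\mathrm{I}:\ (n/u,\;m/u),\qquad \mathrm{II}:\ (m/e,\;m/u),\qquad \mathrm{III}:\ (n/u,\;n/e).
\]
Let $\Phi(\pi)=\pi U_1/\{(1-\pi)L_0\}$. Let $\Phi_{\rm I}$, $\Phi_{\rm II}$ and $\Phi_{\rm III}$ be the same ratio with the indicated pair used for all $\pi$.

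\begin{lemma}\label{l1}
Each of $\Phi_{\rm I},\Phi_{\rm II},\Phi_{\rm III}$ has a positive derivative wherever it is at least one. There is a unique $\pi^\circ\in(0,1)$ with $\Phi(\pi^\circ)=1$, and $\Phi(\pi)<1$ exactly when $\pi<\pi^\circ$.
\end{lemma}
\begin{proof}
Put $J=V/\{\pi(1-\pi)\}$, so that $J>v_1/(1-\pi)$. By (\ref{der}),
\begin{align*}
(\log\Phi_{\rm I})'&=\kappa(m_1+n_0)+(J-\Delta^2)/V,\\
(\log\Phi_{\rm II})'&=\kappa(m_1-m_0)+\{J+\Delta(e_0+u_1)\}/V,\\
(\log\Phi_{\rm III})'&=\kappa(m_1-m_0)+\{J-\Delta(u_0+e_1)\}/V.
\end{align*}
The first is positive because $J>v_1>e_1^2>\Delta^2$, and the second is plainly positive. If $\Phi_{\rm III}\ge1$ then $\odds(\pi)\ge u_1/e_0$. Since $e_1^2\ge4e_0\Delta$, we then have
\[
J>\frac{v_1u_1}{e_0}>\frac{e_1}{4e_0}\ge\frac{\Delta}{e_1}>2\Delta,
\]
so the third is positive too.

The continuous function $\Phi$ tends to $0$ as $\pi\to0$ and to $\infty$ as $\pi\to1$, so $\Phi-1$ has a root. At each point near a root, $\Phi$ agrees with one of the three functions, and by continuity that function equals one at the root. Thus $\Phi-1$ passes from negative to positive at every root, and the root is unique.
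\end{proof}

Let $Z(\pi)$ be the value of $E[z]$ for the dichotomous covariate with $d_1=U_1$ and $d_0=-L_0$, and put $Z^\circ=Z(\pi^\circ)$. At $\pi^\circ$ this covariate has $E[d]=0$. Since $v_1>v_0$ and $U_1\le1$, equation (\ref{two}) gives
\begin{equation}\label{Zo}
Z^\circ-pq=S_1(\pi^\circ)>0.
\end{equation}

\begin{lemma}\label{l2}
$\emph{Exact Odds Ratio Condition}\iff p_{11}<Z^\circ$.
\end{lemma}
\begin{proof}
We have $Z(\pi)=\pi\min\{e_1,m_1\}+(1-\pi)\max\{0,e_0+m_0-1\}$. Using (\ref{margins}) and $p+q-1=p_{11}-p_{00}$, we obtain
\[
Z(\pi)-p_{11}=\max\big\{\min(a,b)-p_{11},\ \min(\pi-a,\pi-b)-p_{00}\big\}.
\]
The functions $a$, $b$, $\pi-a$ and $\pi-b$ are strictly increasing. The equation $a=p_{11}$ says that the odds of $W=1$ given $X=1$ are $p_{11}/p_{10}$. The odds given $X=0$ are then $p_{11}/(Ap_{10})$, so $\pi=\pi^{(1)}$. In the same way $b=p_{11}$, $\pi-a=p_{00}$ and $\pi-b=p_{00}$ hold at $\pi^{(2)}$, $\pi^{(3)}$ and $\pi^{(4)}$. Hence $Z(\pi)>p_{11}$ exactly when $\pi>\pi^*$. So $p_{11}<Z^\circ$ is equivalent to $\pi^*<\pi^\circ$, and by Lemma \ref{l1} to $\Phi(\pi^*)<1$.
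\end{proof}

It remains to show that no covariate with $E[d]=0$ has $E[z]>Z^\circ$. Fix a case, I, II or III, whose formulas give $U_1$ and $L_0$ at $\pi^\circ$. Write $\tilde U$ and $\tilde L$ for these formulas, regarded as smooth positive functions on $(0,1)^2$, and write $\tilde\Phi$ for the corresponding ratio. Then $\tilde U\ge U$, $\tilde L\ge L$ and $\tilde\Phi(\pi^\circ)=1$.

Call a distribution of $(e,m,d)$ \emph{admissible} if $e$ lies in an $e$-window, $m$ lies in an $m$-window, and
\[
-\tilde L\le d\le\tilde U,\qquad E[e]=p,\qquad E[m]=q,\qquad E[d]=0.
\]
We bound $E[z]$ over this larger class, in which some cells may be negative.

\begin{proposition}\label{p3}
An admissible distribution whose $e$-window has index $\pi\ge\pi^\circ$ satisfies $E[z]\le Z^\circ$.
\end{proposition}
\begin{proof}
In this proof $m_i$ means $m_i(\pi)$, whatever the $m$-window may be. Let $g=(e-e_0)/\Delta$, so that $0\le g\le1$ and $E[g]=\pi$. Any two strata satisfy $m(w)n(w')\le Bn(w)m(w')$. Multiplying by $g(w)\{1-g(w')\}$ and averaging gives
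\[
E[gm]\,E[(1-g)n]\le B\,E[gn]\,E[(1-g)m].
\]
These four expectations form a table with margins $\pi$ and $q$ and odds ratio at most $B$. Hence $E[gm]\le b$. (For $\pi=1$ both sides equal $q$.)

\emph{Cases I and II.} Here $z\ge0$ and $d=z/v-m/u$. From $E[d]=0$, $v\le v_1$ and the convexity of $1/u$ in $e$,
\[
E[z]\le v_1E[m/u]\le v_1E\Big[\frac{gm}{u_1}+\frac{(1-g)m}{u_0}\Big]\le M(\pi):=v_1\Big(\frac b{u_1}+\frac{q-b}{u_0}\Big).
\]
Equality holds throughout for the covariate defining $Z^\circ$, so $M(\pi^\circ)=Z^\circ$. It suffices to show that $M'<0$ on $(\pi^\circ,1)$. By (\ref{der}),
\[
-\frac{V}{v_1\Delta}M'=b+(q-b)\frac{1+e_0-2e_1}{u_0}-\frac{b'V}{u_0u_1}.
\]
From $b'\le m_1$, $q-b=(1-\pi)m_0$ and (\ref{basic}),
\[
\frac{b'V}{u_0u_1}\le b\,\frac{e_1}{u_0}+(q-b)\frac{e_0}{e_1}.
\]
In both cases $\Phi_{\rm II}(\pi^\circ)\ge\Phi(\pi^\circ)=1$. Lemma \ref{l1} gives $\Phi_{\rm II}(\pi)\ge1$, that is, $b\ge(q-b)e_1/u_0$. Since $e_1<u_0$, these inequalities combine to give
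\[
-\frac{V}{v_1\Delta}M'\ge\frac{q-b}{u_0}\Big(1+e_0-e_1-\frac{e_1^2}{u_0}-\frac{v_0}{e_1}\Big).
\]
The bracket is a concave function of $e_1\in[e_0,1/2]$. Its values at the endpoints are $e_0(1-2e_0)/u_0$ and $(1-2e_0)^3/(4u_0)$, so it is positive.

\emph{Case III.} Here $\bar z\ge0$, $d=\bar z/v-n/e$ and $E[\bar z]=E[z]+1-p-q$. Put $k=\pi-b=\pi n_1$ and $\bar k=1-q-k=(1-\pi)n_0$. Since $E[gn]\ge k$ and $1/e$ is convex and decreasing,
\[
E[\bar z]\le v_1E[n/e]\le N(\pi):=v_1\Big(\frac k{e_1}+\frac{\bar k}{e_0}\Big).
\]
Again equality holds for the covariate defining $Z^\circ$, and it suffices to show that $N'<0$ on $(\pi^\circ,1)$. By (\ref{der}),
\[
-\frac{V}{v_1\Delta}N'=\frac{k'V}{e_0e_1}-k-\bar k\,\frac{2e_1-e_0}{e_0}.
\]
From $k'\ge n_1$ and (\ref{basic}), the first term is at least $ku_1/e_0+\bar ku_0/u_1$. Lemma \ref{l1} gives $\Phi_{\rm III}(\pi)\ge1$, that is, $k\ge\bar ku_1/e_0$. Since $u_1>e_0$,
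\[
-\frac{V}{v_1\Delta}N'\ge\frac{\bar k}{e_0}\Big(\frac{u_1^2}{e_0}+\frac{v_0}{u_1}+u_1+e_0-2\Big).
\]
The bracket increases with $u_1\ge1/2$, because $v_0\le u_1^2$. At $u_1=1/2$ it equals $(1-2e_0)^3/(4e_0)>0$.
\end{proof}

For the remaining windows we study a maximizer. Call an atom \emph{upper} if $d=\tilde U$ and \emph{lower} if $d=-\tilde L$.

\begin{lemma}\label{l3}
The maximum of $E[z]$ over admissible distributions is attained by one with finitely many atoms, each upper or lower. For this maximizer there are a number $\eta>0$ and an affine function $\ell=se+tm+s_0$ such that
\[
H=\eta z-d-\ell=\eta em+(\eta v-1)d-\ell
\]
vanishes at every atom, and $H\le0$ whenever $(e,m)$ lies in the maximizer's windows and $-\tilde L\le d\le\tilde U$.

Let $H^+(e,m)$ and $H^-(e,m)$ be $H$ with $d=\tilde U$ and $d=-\tilde L$. With subscripts for partial derivatives, and with $H^+$ used at upper atoms and $H^-$ at lower atoms,
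\begin{equation}\label{stat}
E[vH^\pm_e]=0,\qquad E[mnH^\pm_m]=0.
\end{equation}
\end{lemma}
\begin{proof}
Describe the windows by $\xi=\logit e_0$ and $\zeta=\logit m_0$, and a stratum by $x\in[0,1]^3$, where
\[
\logit e=\xi+x_1\log A,\qquad \logit m=\zeta+x_2\log B,\qquad d=x_3\tilde U-(1-x_3)\tilde L.
\]
By Carath\'eodory's theorem, five atoms suffice to reproduce $E[(z,d,e,m)]$. The pair $(\xi,\zeta)$ ranges over a compact set, so the maximum is attained. Because $z$ is affine in $d$, each atom can be split into an upper and a lower atom without changing these expectations. Both kinds occur, since $E[d]=0$.

Take a finite subset of the cube containing the atoms. Regard the weights on this subset, together with $(\xi,\zeta)\in\mathbb R^2$, as the variables. The constraints on the means already force the windows to contain $p$ and $q$. We use the Fritz John conditions \citep{MF67}. At a maximum of a smooth finite-dimensional problem, a nontrivial combination of the gradients of the objective and the active constraints vanishes, with nonnegative coefficients for the objective and for constraints of the form $f\ge0$.

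This gives a vector $(\lambda_0,\lambda,s,t)$ with $\lambda_0\ge0$ and two properties. The function $G=\lambda_0z-\lambda d-se-tm$ attains its maximum over the subset at every atom, and $E[G]$ is stationary in $\xi$ and $\zeta$. The vector is nonzero. Otherwise the equation at an atom would make the multiplier of the total weight vanish, and then all multipliers would vanish. The unit vectors with these properties form a nonempty compact set that shrinks as the subset grows. Hence one vector works for the whole cube.

Suppose $\lambda_0=0$. Then $\lambda=0$, because both upper and lower atoms maximize $G$. Stationarity gives $sE[v]=tE[mn]=0$, a contradiction. So $\lambda_0>0$. The coefficient of $d$ in $G$ is $\lambda_0v-\lambda$, which must be nonpositive at a lower atom, so $\lambda>0$. Divide $G$ by $\lambda$, rename the coefficients, and subtract the maximum to obtain $H$. Stationarity in $\xi$ and $\zeta$ is (\ref{stat}).
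\end{proof}

\begin{proposition}\label{p4}
Every admissible distribution satisfies $E[z]\le Z^\circ$.
\end{proposition}
\begin{proof}
Suppose that the maximizer of Lemma \ref{l3} has $E[z]>Z^\circ$. In this proof $[e_0,e_1]$ and $[m_0,m_1]$ are its windows. By Proposition \ref{p3} its $e$-window has index $\pi<\pi^\circ$. Moreover $e$ is not constant, since otherwise $E[z]=pq<Z^\circ$.

\emph{Step 1: the atoms.} Substitution gives
\[
H^+=\begin{cases}\eta e-n/u-\ell&\text{(I, III)},\\ \eta m-m/e-\ell&\text{(II)},\end{cases}
\qquad
H^-=\begin{cases}m/u-\ell&\text{(I, II)},\\ \eta(e-n)+n/e-\ell&\text{(III)}.\end{cases}
\]
Thus $H^+$ is strictly concave in $e$ and $H^-$ is strictly convex in $e$. Both are affine in $m$, with slope $1/u-t$ or $\eta-1/e-t$.

Lower atoms have $\eta v\le1$ and upper atoms have $\eta v\ge1$. So there is a point $e_*$ in the window where $\eta v=1$, with $e\le e_*$ at lower atoms and $e\ge e_*$ at upper atoms. At $e_*$ the functions $H^+$ and $H^-$ coincide. Let $\mu(e)$ be $H^-_m$ for $e\le e_*$ and $H^+_m$ for $e\ge e_*$. This function is continuous and strictly increasing. Since $H\le0$, an atom with $\mu<0$ has $m=m_0$, and one with $\mu>0$ has $m=m_1$. By the second equation in (\ref{stat}), $\mu$ is negative at the smallest value taken by $e$ and positive at the largest.

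By strict convexity, lower atoms have $e\in\{e_0,e_1\}$. The smallest value of $e$ is taken by a lower atom, so $P_0=(e_0,m_0)$ is a lower atom. Strict convexity also gives $H^-_e(P_0)<0$. Every atom with $e<e_1$ has $H_e^\pm\le0$, so the first equation in (\ref{stat}) forces an atom with $e=e_1$. The largest value of $e$ is taken by an upper atom, so $P_1=(e_1,m_1)$ is an upper atom, and $H^+_e(P_1)\ge0$.

If all upper atoms had $e=e_1$, then $(e,m)$ would equal $P_1$ with probability $\pi$ and $P_0$ otherwise. Then $m_i=m_i(\pi)$, and $E[d]=0$ would give $\tilde\Phi(\pi)\ge1$. By Lemma \ref{l1} this contradicts $\pi<\pi^\circ$.

So there is an upper atom $Q$ with $e=c<e_1$. Then $e_*<e_1$, and $P_0$ is the only lower atom. The strictly concave function $H^+(\cdot,m_1)$ has its maximum at $e_1$, so $H^+(c,m_1)<0$. It follows that $\mu(c)<0$ and $Q=(c,m_0)$. Strict concavity of $H^+(\cdot,m_0)$ makes $Q$ unique. The atoms are therefore $P_0$, $Q$ and $P_1$, and $H^+_e(Q)\le0$, with equality if $c>e_0$.

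Let $w_0$ and $w_1$ now denote the weights of $P_0$ and $P_1$. From $E[d]=0$ and (\ref{stat}),
\begin{equation}\label{bal}
w_0\tilde L(P_0)>w_1\tilde U(P_1),\qquad w_1v_1H^+_e(P_1)\ge-w_0v_0H^-_e(P_0)>0.
\end{equation}
Hence
\begin{equation}\label{RR}
R_1:=\frac{v_1H^+_e(P_1)}{\tilde U(P_1)}\ >\ R_0:=\frac{-v_0H^-_e(P_0)}{\tilde L(P_0)}.
\end{equation}

\emph{Step 2: cases I and III.} Put $\sigma=\eta-s$. The inequality $H^+_e(Q)\le0$ says that $\sigma\le n_0/(1-c)^2$. With (\ref{basic}) this gives
\[
R_1=e_1(\sigma u_1^2/n_1-1)<e_1(B-1)\le1-2e_1.
\]
We show that $R_0\ge1-2e_0$, which contradicts (\ref{RR}). In case III, since $v_0\le1/4\le(1-c)^2$,
\[
R_0=u_0(1-\sigma e_0^2/n_0)\ge u_0-\frac{e_0v_0}{(1-c)^2}\ge1-2e_0.
\]
In case I we have $H^+-H^-=(\eta v-1)/u$ and $H^-(P_0)=H^+(Q)=0$. Therefore
\begin{align*}
\frac{\eta v_0-1}{u_0}&=H^+(e_0,m_0)-H^+(c,m_0)\\
&=(c-e_0)\Big(\frac{n_0}{u_0(1-c)}-\sigma\Big)\ge-\frac{n_0(c-e_0)^2}{u_0(1-c)^2}.
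\end{align*}
Also $(1-c)^2-(c-e_0)^2=u_0(1-2c+e_0)\ge v_0$. It follows that
\begin{align*}
-v_0H^-_e(P_0)&=\eta v_0-\sigma v_0-\frac{m_0e_0}{u_0}\\
&\ge1-n_0\frac{(c-e_0)^2+v_0}{(1-c)^2}-\frac{m_0e_0}{u_0}\ge\frac{m_0}{u_0}(1-2e_0).
\end{align*}
Dividing by $\tilde L(P_0)=m_0/u_0$ gives $R_0\ge1-2e_0$.

\emph{Step 3: case II.} Put $x=-\mu(c)>0$ and $y=\mu(e_1)>0$, so that $x+y=(e_1-c)/(ce_1)$. For $e\ge e_*$ we have $H^+=m\mu(e)-se-s_0$. Thus $H^+(Q)=H^+(P_1)$ becomes
\begin{equation}\label{chord}
s\,ce_1(x+y)=m_0x+m_1y,
\end{equation}
and in particular $s>0$. The first inequality in (\ref{bal}) gives $w_0m_0>w_1m_1$, because $u_0>e_1$. The second equation in (\ref{stat}) gives $w_1m_1n_1y>w_0m_0n_0x$, because $-\mu(e_0)\ge x$. Since $n_0>n_1$, we conclude that $y>x$.

If $c>e_0$, then $H^+_e(Q)=0\le H^+_e(P_1)$ gives $m_0=sc^2$ and $m_1\ge se_1^2$. Substituting in (\ref{chord}) yields $cx\ge e_1y$, which contradicts $y>x$.

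If $c=e_0$, then (\ref{chord}) and $y>x$ give $s>(m_0+m_1)/(2e_0e_1)$. Using $e_0<e_1<u_0$, we find
\[
R_1=u_1\Big(1-\frac{se_1^2}{m_1}\Big)<u_1\frac{m_1-m_0}{2m_1},\qquad
R_0=\frac{se_0u_0^2}{m_0}-e_0>u_0\frac{m_1-m_0}{2m_0}.
\]
Thus $R_1<R_0$, which contradicts (\ref{RR}).
\end{proof}

We can now assemble the main result.

\begin{theorem}[an exact condition for reversal of the adjusted risk difference]\label{main}
Let $A,B>1$, and let the observed table be positive with $\Cov(X,Y)>0$ and $\odds(p)\le1/(AB)$. The following are equivalent.
\begin{enumerate}
\item[(a)] Some covariate of strength at most $(A,B)$, taking values in any measurable space, is compatible with the table and produces an Adjusted Risk Difference Reversal.
\item[(b)] The Exact Odds Ratio Condition holds.
\item[(c)] The table extends to a positive $2\times2\times2$ table with $OR_{WX}=A$, $OR_{WY}=B$ and an Adjusted Risk Difference Reversal.
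\end{enumerate}
\end{theorem}
\begin{proof}
Assume (a). Since $E[d]<0<E[U]$, there is an $\epsilon\in(0,1)$ for which $d+\epsilon(U-d)$ has mean zero. Replacing $d$ by this quantity gives an admissible distribution and strictly increases $E[z]$. Proposition \ref{p4} gives $p_{11}<Z^\circ$, which is (b) by Lemma \ref{l2}.

Assume (b). Lemma \ref{l2} and (\ref{Zo}) give $\Cov(X,Y)<S_1(\pi^\circ)$, so Proposition \ref{p1} with $h=1$ gives (c). Finally, (c) is a special case of (a).
\end{proof}

\end{document}
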